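# Reduced BFGS Without Convexity: Failure with Constraint-Based Null Space Bases and Generic Convergence with Aligned Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Newton penalty method of Coleman, Liu and Yuan measures each secant pair in one local coordinate system and uses the updated matrix in the next. Its convergence theory assumes that the BFGS matrices and their inverses stay bounded. We show that without this assumption the null space basis linking the two systems is decisive. For every smooth rule that computes the basis from the constraint normal and the previous basis, Householder QR included, we construct a $C^\infty$ problem with four variables and one regular constraint on which the method fails. With exact searches and a suitable initial matrix, its iterates converge to a nonstationary point. One extra plane rotation of the basis excludes such a limit on every smooth problem. With this rotation the method is globally convergent for any smooth constraints and almost every polynomial perturbation of any smooth objective. The positive results assume strong Wolfe steps and iterates in a compact set where the constraint gradients are independent. The generic result also uses a monotonicity test at finitely many points of each step. The BFGS update is never damped, skipped or restarted.

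**Keywords:** equality constraints, BFGS, reduced Hessian, null space basis, quadratic penalty function, nonconvex optimization

## 1. Introduction

A reduced Hessian quasi-Newton method for

$$\text{minimize }\{f(x):c(x)=0\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^\infty$ and $1\le m<n$, has three ingredients:

- a search that produces secant pairs of positive curvature;
- an update of a positive definite matrix of order $d=n-m$;
- a null space basis that gives this matrix its meaning at each iterate.

Coleman, Liu and Yuan [4] reconciled the first two by searching the penalty function

$$p_\mu(x)=f(x)+\frac1{2\mu}\|c(x)\|^2$$

along a curve that nearly follows a level set of $c$. The BFGS update can then be made at every iteration. Their convergence proof, however, assumes uniform upper and lower bounds on the eigenvalues of the updated matrices, and they point out that BFGS need not supply these bounds.

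We study the method without that assumption. The answer depends on the third ingredient. After a step there are two reduced gradients at the new point. One is computed in the old coordinates and enters the update; the other is computed in the new coordinates and determines the next direction. We call a basis *aligned* if it makes these vectors parallel. Our results are as follows.

- **Standard bases can fail (Theorem 4.1).** For $n=4$, $m=1$ and any smooth rule based on the constraint normal, there are a problem and initial data for which the method with exact searches converges to a feasible nonstationary point.
- **Aligned bases exclude this failure (Theorem 3.1).** With strong Wolfe steps and iterates in a compact set of regular points, an inner loop that does not terminate can have neither convergent iterates nor square summable steps.
- **Aligned bases give generic global convergence (Theorem 3.2).** Add a finite monotonicity test to the search. For all $f_0$ and $c$, and almost every polynomial $\pi$ of degree at most $n^2+1$, every such run on $f=f_0+\pi$ completes all its inner loops. The cluster points of its outer iterates are stationary.

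### 1.1. *Related and supporting work*

Powell [17] proved the convergence of unconstrained BFGS for convex functions. Without convexity it can fail [6, 7, 8, 15]. The published positive results closest to ours concern unconstrained problems and exact searches. Powell [18] treated two variables, and Pu and Yu [19] showed that the limit of a convergent sequence of iterates is stationary. Theorem 4.1 shows that nonlinear constraints destroy the latter property, and Theorem 3.1 restores it.

For constrained problems, Byrd and Nocedal [1] assume positive curvature along the search segments. The Riemannian analyses in [13, 20] assume convexity along the search curves. Huang, Absil and Gallivan [12] avoid convexity by skipping updates, following Li and Fukushima [14]. Gabay [10] uses geodesics and parallel transport, and Gilbert [11] realizes the Wolfe conditions on piecewise linear paths.

Continuity of the basis has long been known to matter for local convergence [2, 5]. Our example shows that even a smooth basis can spoil global convergence. The aligned rule resembles the locking condition of [13], which matches two descriptions of the step rather than of the gradient.

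We use the trace and determinant recurrences of [17]. For exact searches, Lemma 3.1 is related to the DFP recurrence through Dixon's theorem [9], and its use is in the spirit of [16, 19]. Lemma 3.5 resembles genericity arguments for singular curves in control theory [3]. Interpolating a function through a prescribed run is a standard device; see [15].

### 1.2. *Organization*

Section 2 describes the algorithm and the aligned basis. Section 3 proves the convergence results, and Section 4 constructs the counterexample.

## 2. Algorithm

Let $A(x)=\nabla c(x)\in\mathbb R^{n\times m}$, and let $\Omega$ be the open set where $A$ has rank $m$. On $\Omega$ put $A^\dagger=A(A^TA)^{-1}$ and $\Pi=I-A^\dagger A^T$. A *frame* is a pair $q=(x,Z)$, where $x\in\Omega$ and the columns of $Z$ are an orthonormal basis of the null space of $A(x)^T$. The frames form a manifold $\mathcal F$ of dimension $n+d(d-1)/2$. The reduced gradient is $g(q)=Z^T\nabla f(x)$. A point is *stationary* if $g=0$ and $c=0$.

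### 2.1. *The descent curve*

At a frame $(x,Z)$, the change of variables of [4] is

$$u(h)=x+Zh-A^\dagger(x)\,[c(x+Zh)-c(x)],\qquad \varphi(h)=p_\mu(u(h)).\tag{2.1}$$

Note that $Z^T(u(h)-x)=h$ and $\nabla\varphi(0)=g$. Given a positive definite $B$, we take $s=-\alpha B^{-1}g$ with $\alpha>0$, and set $x_+=u(s)$ and $\tilde g=\nabla\varphi(s)$.

Fix $0<\sigma<1/2$, $\sigma<\omega<1$ and $r=n^2+1$. The step must satisfy

$$\varphi(s)\le\varphi(0)+\sigma g^Ts,\qquad |\tilde g^Ts|\le\omega|g^Ts|,\tag{2.2}$$

$$\varphi(0)\ge\varphi(s/r)\ge\varphi(2s/r)\ge\dots\ge\varphi(s).\tag{2.3}$$

The search in [4] uses the weak form of (2.2) and omits (2.3). Our conditions can be met whenever $\varphi$ is bounded below on the ray: take the first point where the slope equals $\omega$ times the initial slope. With $y=\tilde g-g$ we have $y^Ts>0$, and we update

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}.\tag{2.4}$$

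### 2.2. *The aligned basis*

Let $\bar Z$ be an orthonormal null space basis at $x_+$ nearest to $Z$ in the Frobenius norm, and let $\bar g=\bar Z^T\nabla f(x_+)$. Let $R$ be the plane rotation taking $\tilde g/\|\tilde g\|$ to $\bar g/\|\bar g\|$. If this rotation is undefined, or if $\|R-I\|>\|s\|$, use $R=I$ instead. The *aligned rule* is

$$Z_+=\bar ZR.\tag{2.5}$$

For $e\in\mathbb R^d$ define a vector field on $\mathcal F$, linear in $e$, by

$$X_e(x,Z)=\big(Ze,\;D\Pi(x)[Ze]\,Z\big).$$

Its integral curves are the geodesics of the level sets of $c$, with parallel frames.

**Lemma 2.1.** *Fix $\mu,\gamma>0$ and a compact subset of $\Omega$ containing $x$. If $\|s\|$ is sufficiently small and $\|\bar g\|\ge\gamma$, then $q_+=(x_+,Z_+)$ satisfies, uniformly,*

$$q_+=q+X_s(q)+O(\|s\|^2),\qquad g(q_+)=\theta\tilde g,\qquad \theta=1+O(\|s\|^2).\tag{2.6}$$

**Proof:** Since $A^TZ=0$, we have $x_+=x+Zs+O(\|s\|^2)$ and

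$$E:=D\Pi[Zs]Z=-A^\dagger(DA[Zs])^TZ.$$

In particular $Z^TE=0$. The matrix $\bar Z$ is the polar factor of $\Pi(x_+)Z=Z+E+O(\|s\|^2)$, whose Gram matrix is $I+O(\|s\|^2)$. Therefore $\bar Z=Z+E+O(\|s\|^2)$. Also

$$Du(s)=Z-A^\dagger A(x+Zs)^TZ=Z+E+O(\|s\|^2).$$

Because $\bar Z^TA(x_+)=0$, it follows that

$$\tilde g=Du(s)^T\nabla p_\mu(x_+)=\bar g+O(\|s\|^2).$$

The rotation is thus $I+O(\|s\|^2)$ and is accepted. Finally $g(q_+)=R^T\bar g=(\|\bar g\|/\|\tilde g\|)\tilde g$. □

### 2.3. *The normal step*

Put $\lambda=-(A^\dagger)^T\nabla f$ and $\Lambda=\max\{1,\|\lambda\|/\sigma\}$. As in [4], a normal step is taken when $\|c\|>\Lambda\mu$. It moves to $x+\beta w$, where $w=-A^\dagger c$ and $\beta$ is the first of $1,\frac12,\frac14,\dots$ such that

$$p_\mu(x+\beta w)\le p_\mu(x)+\sigma\beta\nabla p_\mu(x)^Tw.$$

The next fact is from [4].

**Lemma 2.2.** *If $\mu$ is fixed and the iterates lie in a compact subset of $\Omega$, only finitely many normal steps occur.*

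**Proof:** At a normal step,

$$\nabla p_\mu^Tw=\lambda^Tc-\|c\|^2/\mu\le-(1-\sigma)\|c\|^2/\mu.$$

We have $\|w\|=O(\|c\|)$, and $\nabla^2p_\mu$ is bounded on bounded sets. Hence $\beta$ is bounded away from zero. Since $\|c\|>\mu$, each normal step decreases $p_\mu$ by a fixed amount. No step increases $p_\mu$, which is bounded below on the compact set. □

### 2.4. *The algorithm*

> Choose a frame, a positive definite $B$, and positive numbers $\mu_i\to0$.
>
> For $i=1,2,\dots$, set $\mu=\mu_i$ and repeat the following while $\|g\|>\mu^{1/2}$ or $\|c\|>\Lambda\mu$:
>
> 1. If $\|c\|>\Lambda\mu$, take a normal step and choose any frame at the new point.
> 2. If $g\ne0$, find $s$ satisfying (2.2) and (2.3), move to $u(s)$, update $B$ by (2.4), and update $Z$ by (2.5).
>
> Denote by $x_i^*$ the point at which the $i$th inner loop terminates.

*Figure 1.* Algorithm 1.

## 3. Global convergence

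We first show that an infinite inner loop with vanishing steps must trace a special curve. We then show that for almost every objective no such curve exists and the steps must vanish.

**Assumption 3.1.** Every search returns a step, and all iterates lie in a compact subset of $\Omega$.

**Definition 3.1.** A *flat arc* of $f$ is a Lipschitz curve $q:I\to\mathcal F$ on an open interval with the following property. There are a subspace $\mathcal V\subset\mathbb R^d$ and a bounded measurable function $e:I\to\mathcal V\setminus\{0\}$ such that

$$q'(\tau)=X_{e(\tau)}(q(\tau))\ \text{ a.e.},\qquad g(q(\tau))\perp\mathcal V\ \text{ for all }\tau\in I.$$

Thus the curve moves within a parallel family of subspaces to which the reduced gradient stays orthogonal. A geodesic on which $f$ is constant is an example.

Lemmas 3.1–3.4 concern an infinite sequence of frames $q_k$ in a compact subset of $\mathcal F$. We write $g_k=g(q_k)$ and $\rho_k=\|s_k\|$, and assume:

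- $\|g_k\|\ge\gamma>0$ and $\rho_k\to0$;
- $s_k$ is a positive multiple of $-B_k^{-1}g_k$, and $|\tilde g_{k+1}^Ts_k|\le\omega|g_k^Ts_k|$;
- $B_{k+1}$ is given by (2.4) with $y_k=\tilde g_{k+1}-g_k$;
- (2.6) holds, with $g_{k+1}=\theta_k\tilde g_{k+1}$.

After discarding finitely many terms, there is a constant $L$ such that

$$\rho_k\le1,\qquad \|y_k\|\le L\rho_k,\qquad|\theta_k-1|\le L\rho_k\le\tfrac12.$$

Define

$$H_k=B_k^{-1},\qquad Q_k=g_k^TH_kg_k,\qquad v_k=-H_kg_k/Q_k,\qquad P_k=H_k-Q_kv_kv_k^T.$$

Then $g_k^Tv_k=-1$, $P_k\succeq0$ and $P_kg_k=0$. Write $s_k=\kappa_kv_k$, so that $\kappa_k=\rho_k/\|v_k\|$. Put $t_k=y_k^Tv_k$ and $\Delta_k=y_k^Ts_k=t_k\kappa_k$. The strong Wolfe condition gives $1-\omega\le t_k\le2$, and hence

$$\rho_k\|v_k\|\ge(1-\omega)/L.\tag{3.1}$$

In particular $\|v_k\|\to\infty$. Finally put

$$\tilde Q_k=\tilde g_{k+1}^TH_{k+1}\tilde g_{k+1}=Q_{k+1}/\theta_k^2,\qquad \delta_k=\theta_kv_{k+1}-v_k.$$

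Alignment enters through the following identity.

**Lemma 3.1.** *For every $k$,*

$$P_{k+1}+\tilde Q_k\delta_k\delta_k^T=P_k+\Delta_kv_kv_k^T.\tag{3.2}$$

**Proof:** We omit the index $k$. The inverse form of the update is

$$H_+=(I-vy^T/t)\,H\,(I-yv^T/t)+(\kappa/t)\,vv^T.$$

Let $E=I+v\tilde g^T$. Since $\tilde g^Tv=t-1$, we have $Ev=tv$ and $E(I-vy^T/t)=I+vg^T$. Using $Hg=-Qv$, we obtain

$$EH_+E^T=P+\Delta vv^T.$$

On the other hand, $H_+=P_++Q_+v_+v_+^T$. Because $\tilde g=g_+/\theta$, we have $P_+\tilde g=0$ and $Ev_+=v_+-v/\theta=\delta/\theta$. Therefore $EH_+E^T=P_++\tilde Q\delta\delta^T$. □

Define the *cost* $w_k$ of a step, and the sums $S_K$, by

$$w_k=\|\delta_k\|+1/\tilde Q_k,\qquad S_K=1+\sum_{k<K}\rho_k\|v_k\|.$$

By (3.1), $S_K\to\infty$.

**Lemma 3.2.** *There is a constant $C_1$ such that, for all $K$, each of $\operatorname{tr}B_K$, $\operatorname{tr}P_K$, $\sum_{k<K}w_k$ and $\|v_K\|$ is at most $C_1S_K$.*

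**Proof:** From (2.4),

$$\operatorname{tr}B_K+\sum_{k<K}\frac{\|g_k\|^2}{Q_k}=\operatorname{tr}B_0+\sum_{k<K}\frac{\|y_k\|^2}{\Delta_k},\qquad \frac{\|y_k\|^2}{\Delta_k}\le\frac{L^2\rho_k\|v_k\|}{1-\omega}.$$

Also $\|g_K\|^2/Q_K\le\operatorname{tr}B_K$. Since $\|g_k\|\ge\gamma$, both $\operatorname{tr}B_K$ and $\sum_{k<K}1/\tilde Q_k$ are $O(S_K)$.

Taking traces in (3.2), and using $\Delta_k\|v_k\|^2=t_k\rho_k\|v_k\|$, gives

$$\operatorname{tr}P_K+\sum_{k<K}\tilde Q_k\|\delta_k\|^2\le\operatorname{tr}P_0+2S_K.$$

The bound on the costs follows from $2\|\delta_k\|\le\tilde Q_k\|\delta_k\|^2+1/\tilde Q_k$. The bound on $v_K$ follows by summing

$$\|v_{k+1}\|\le\|v_k\|+2L\rho_k\|v_k\|+2\|\delta_k\|.\qquad\square$$

Fix

$$\varepsilon=\min\Big\{\frac1{100},\ \frac1{3L},\ \frac{1-\omega}4,\ \frac1{40C_1}\Big\}.$$

We divide the indices into consecutive *blocks*. A block starting at $j$ has scale $V=\|v_j\|$. It ends at the first $l\ge j$ for which

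$$\sum_{k=j}^l\rho_k>\varepsilon\qquad\text{or}\qquad\sum_{k=j}^lw_k>V/8.$$

The block is *long* if the first inequality holds, and *short* otherwise. Put $e_k=s_k/\rho_k$.

**Lemma 3.3.** *Every block is finite. Within a block, for $j\le i\le k\le l$,*

$$\tfrac38V\le\|v_k\|\le\tfrac52V,\qquad e_k^Te_j\ge\tfrac12,\qquad|g_i^Te_k|\le6/V.\tag{3.3}$$

*There are infinitely many long blocks. If the $\nu$th long block ends at $l$, then $S_{l+1}\le2(1+10C_1)^\nu$.*

**Proof:** For $k$ in the block let $\Theta_k=\theta_j\cdots\theta_{k-1}$. Since $|\log\Theta_k|\le2L\varepsilon<\log2$, we have $\frac12\le\Theta_k\le2$. The vectors $\hat v_k=\Theta_kv_k$ satisfy $\hat v_{k+1}=\hat v_k+\Theta_k\delta_k$. Hence

$$\|\hat v_k-v_j\|\le V/4.$$

This proves the first two estimates in (3.3). It also shows that the block is finite, because $\|v_k\|\to\infty$.

For the third estimate, sum (3.2) from $i$ to $l-1$ and evaluate the quadratic forms at $g_i$. Since $P_ig_i=0$ and $P_l\succeq0$,

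$$\sum_{k=i}^{l-1}\tilde Q_k(g_i^T\delta_k)^2\le\sum_{k=i}^{l-1}\Delta_k(g_i^Tv_k)^2.$$

Over this range, $\sum\Delta_k\le16\varepsilon/(3V)$ and $\sum1/\tilde Q_k\le V/8$. Let $M=\max_{i\le k\le l}|g_i^T\hat v_k|$. The Cauchy–Schwarz inequality gives

$$M\le2+2\sum_{k=i}^{l-1}|g_i^T\delta_k|\le2+4M\sqrt{2\varepsilon/3}\le2+M/2.$$

Thus $M\le4$. Since $\|\hat v_k\|\ge3V/4$, the third estimate follows.

A short block contributes to $S$ at most $\frac52\varepsilon V$, which is at most $20\varepsilon$ times its total cost. Let $K$ be the first index of a block, and let $U_K$ be the contribution of the long blocks to $S_K$. Lemma 3.2 gives $S_K\le1+S_K/2+U_K$, that is,

$$S_K\le2(1+U_K).$$

Because $S_K\to\infty$, there are infinitely many long blocks. A long block starting at $j$ contributes at most $5V\le5C_1S_j\le10C_1(1+U_j)$. Hence each long block multiplies $1+U$ by at most $1+10C_1$. □

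**Lemma 3.4.** *We have $\sum\rho_k^2=\infty$, and the set of cluster points of $\{q_k\}$ contains a flat arc.*

**Proof:** Let $D_k=Q_k\det B_k$, and let $B_k'$ be the restriction of the quadratic form $B_k$ to $g_k^\perp$. Then $D_k=\|g_k\|^2\det B_k'$, and the inverse of $B_k'$ is the restriction of $P_k$. Lemma 3.2 therefore gives $|\log D_k|=O(1+\log S_k)$.

The formula $\det B_{k+1}=\det B_k\cdot y_k^Ts_k/(s_k^TB_ks_k)$ becomes

$$D_{k+1}/D_k=t_k\theta_k^2\,\tilde Q_k/\kappa_k.$$

Consider the $\nu$th long block and put $N=l-j$. Over $j\le k<l$ we have $\sum1/\tilde Q_k\le V/8$ and $\sum\kappa_k\le8\varepsilon/(3V)$. If $N\ge1$, the arithmetic–geometric mean inequality yields

$$\frac{D_l}{D_j}\ge\Big(\frac{1-\omega}4\cdot\frac{3N^2}{\varepsilon}\Big)^N\ge3^N.$$

By Lemma 3.3, $N+1\le C\nu$ for a constant $C$. The block thus contributes at least $\varepsilon^2/(C\nu)$ to $\sum\rho_k^2$, and this series diverges.

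Next, for the $\nu$th long block, define step functions $q^\nu$ and $e^\nu$ on $[0,\varepsilon]$. They take the values $q_k$ and $e_k$ on successive intervals of length $\rho_k$. By (2.6), uniformly in $\tau$,

$$q^\nu(\tau)=q^\nu(0)+\int_0^\tau X_{e^\nu}(q^\nu)+o(1).$$

Along a subsequence, $q^\nu$ converges uniformly to a Lipschitz curve $q$, $e^\nu$ converges weakly in $L^2$ to a function $e$, and $e^\nu(0)\to e_*$. The curve consists of cluster points of $\{q_k\}$. Since $X_e$ is linear in $e$, we have $q'=X_e(q)$ a.e.

The scales of the blocks tend to infinity, so (3.3) gives $e^Te_*\ge\frac12$ a.e. and

$$g(q(a))^T\int_b^{b'}e=0\qquad(a\le b<b'\le\varepsilon).$$

Let $\mathcal V_a$ be the span of these integrals for fixed $a$. The subspaces $\mathcal V_a$ decrease with $a$, so they equal a fixed $\mathcal V$ on some open interval. On that interval $e\in\mathcal V$ a.e. and $g(q)\perp\mathcal V$. This is a flat arc. □

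We can now state the result that holds for every smooth problem.

**Theorem 3.1.** *Let Algorithm 1 satisfy Assumption 3.1, with or without the test (2.3). If an inner loop does not terminate, then:*

1. *its steps satisfy $\sum\|s_k\|^2=\infty$;*
2. *its iterates do not converge;*
3. *if $s_k\to0$, its frames accumulate on a flat arc.*

*If every inner loop terminates, every cluster point of $\{x_i^*\}$ is stationary. In particular, if the whole sequence of iterates converges, its limit is stationary.*

**Proof:** By Lemma 2.2, an infinite inner loop eventually has no normal steps. From then on $\|g_k\|>\mu^{1/2}$. If $s_k\to0$, Lemma 2.1 verifies the hypotheses of Lemma 3.4. This proves statements 1 and 3.

If the iterates converged, then $s_k=Z_k^T(x_{k+1}-x_k)\to0$, and there would be a flat arc of cluster points. The $x$-component of a flat arc is not constant, so this is impossible.

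Finally, at $x_i^*$ we have $\|g\|\le\mu_i^{1/2}$ and $\|c\|\le\Lambda\mu_i$, and $\Lambda$ is bounded on the compact set. □

It remains to show that the obstructions are exceptional. A flat arc is only Lipschitz, and its subspaces need not be tangent to a submanifold. We therefore first replace it by a smooth curve along which the defining equations hold to infinite order. Let $\mathcal P_r$ be the space of polynomials on $\mathbb R^n$ of degree at most $r$.

**Lemma 3.5.** *Fix smooth $f_0$ and $c$. For Lebesgue almost every $\pi\in\mathcal P_r$, the function $f=f_0+\pi$ has both of the following properties.*

1. *It has no flat arc.*
2. *There are no frame, $s\ne0$ and $\mu>0$ for which $\varphi(0)=\varphi(s/r)=\dots=\varphi(s)$.*

**Proof:** We use a dimension count. Let $\mathcal M$ be a manifold with $\dim\mathcal M<N$. Let $\Phi:\mathcal M\times\mathcal P_r\to\mathbb R^N$ be smooth, and affine and onto in its second argument. Then $\Phi^{-1}(0)$ is a manifold of dimension less than $\dim\mathcal P_r$. Its projection to $\mathcal P_r$ has measure zero.

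*Property 2.* The $r+1$ points $u(js/r)$ are distinct, so elements of $\mathcal P_r$ take arbitrary values on them. These points and the penalty terms depend only on $(x,Zs,\mu)$. This gives $n+d+1<r$ parameters and $r$ equations, and the count applies.

*Property 1.* Suppose $q$ is a flat arc. After a constant orthogonal change of frame, $\mathcal V$ is spanned by the first $k$ coordinate vectors, where $1\le k\le d$. Let $X_1,\dots,X_k$ be the corresponding vector fields. For a smooth function $F$ on $\mathcal F$, write $XF=(X_1F,\dots,X_kF)$. The functions $X_if$ are the first $k$ components of $g$, so they vanish on the arc.

Let $\ell\ge0$ be the largest integer for which some smooth $F_1,\dots,F_\ell$ vanish on an open subarc and have $XF_1,\dots,XF_\ell$ independent at a point of that subarc. Shrink the subarc so that they are independent throughout it. Differentiating $F_i(q(\tau))=0$ gives $XF_i\perp e(\tau)\ne0$ a.e. Hence $\ell<k$.

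After shrinking again, we can choose a smooth $a:\mathcal F\to\mathbb R^k$ that is nonzero and orthogonal to all the $XF_i$ on the subarc. Put $Y=\sum a_iX_i$. If $F$ vanishes on the subarc, maximality of $\ell$ places $XF$ in the span of the $XF_i$ at each of its points. Therefore $YF$ also vanishes on the subarc. By induction, so do all the functions $Y^jX_if$.

Take the integral curve $(x(\tau),Z(\tau))$ of $Y$ through a point of the subarc. It is smooth, and the functions $X_if$ vanish along it to infinite order at $\tau=0$. Rotate the frame within $\mathcal V$ and reparametrize, so that the curve solves $q'=X_{\hat e(\tau)}(q)$ with $\hat e\in\mathcal V$ and $\hat e_1\equiv1$. If $z_i$ denotes the $i$th column of $Z$, then

$$\frac{d^j}{d\tau^j}\Big|_{\tau=0}z_i(\tau)^T\nabla f(x(\tau))=0,\qquad 1\le i\le k,\quad0\le j<r.\tag{3.4}$$

These are $kr$ equations. Their left sides depend smoothly on the initial frame and on the first $r$ Taylor coefficients of $\hat e_2,\dots,\hat e_k$. The number of these parameters is $\dim\mathcal F+(k-1)r<kr$.

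It remains to check surjectivity in $\pi$. For any parameter values, $x(\tau)$ is an embedded curve near $\tau=0$. Any smooth vector field along it is the gradient, along the curve, of a smooth function. To see this, straighten the curve, integrate the tangential component of the corresponding covector field, and extend linearly in the transverse variables. The $z_i$ are orthonormal, so the left sides of (3.4) can be prescribed freely. They depend only on the Taylor polynomial of degree $r$ of that function. The count therefore applies for each $k$. □

**Theorem 3.2.** *Let $f_0$ and $c$ be $C^\infty$. For almost every $\pi\in\mathcal P_r$, the following holds for $f=f_0+\pi$. In every run of Algorithm 1 that satisfies Assumption 3.1, from any initial frame and any positive definite initial matrix, all inner loops terminate and every cluster point of $\{x_i^*\}$ is stationary for (1.1).*

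**Proof:** Take $\pi$ as in Lemma 3.5, and suppose an inner loop is infinite. Its steps are bounded, and the values $p_\mu(x_k)$ converge. If $s_k\not\to0$, a subsequence of $(q_k,s_k)$ converges to some $(q,s)$ with $s\ne0$. By (2.3), the values $\varphi(js/r)$ at $q$ are all equal, contrary to property 2.

Hence $s_k\to0$. Theorem 3.1 then gives a flat arc, contrary to property 1. So every inner loop terminates, and the last assertion follows from Theorem 3.1. □

The same lemmas apply to Gabay's Riemannian BFGS method [10]. There $q_{k+1}$ is the time-one flow of $X_{s_k}$ from $q_k$, and $y_k=g_{k+1}-g_k$.

**Corollary 3.1.** *Let $c^{-1}(0)$ be a compact subset of $\Omega$, and let $f$ have no flat arc, as holds for almost every perturbation in Lemma 3.5. Suppose Gabay's method on $c^{-1}(0)$ takes strong Wolfe steps along which $f$ is nonincreasing. Then it terminates at a stationary point or $\liminf\|g_k\|=0$.*

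**Proof:** If $s_k\not\to0$, initial pieces of a subsequence of steps converge to a geodesic on which $f$ is constant. This is a flat arc. If $s_k\to0$ and $\|g_k\|$ is bounded away from zero, Lemma 3.4 applies with $\theta_k=1$ and again gives a flat arc. □

### 3.1. *Remarks*

The exceptional set in Theorem 3.2 cannot be dropped. With linear constraints the aligned rule keeps $Z$ fixed, and Dai's example [7] applies for suitable search parameters.

The test (2.3) is used only to force $s_k\to0$. It may therefore be omitted on steps shorter than any prescribed sequence tending to zero.

## 4. Failure without alignment

In this section $n=4$ and $m=1$, and the auxiliary notation is independent of Section 3. Write $N=\nabla c/\|\nabla c\|$. A *smooth constraint-based rule* replaces (2.5) by $Z_+=\Psi(Z,N_+)$. Here $\Psi$ is smooth near some pair $(Z_0,N_0)$, its value $\Psi(Z,N)$ is an orthonormal basis of $N^\perp$, and

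$$\Psi(Z_0,N_0)=Z_0,\qquad\Psi(\Psi(Z,N),N)=\Psi(Z,N).$$

The second condition says that the basis stays fixed when the normal does. Householder QR, away from its sign change, is such a rule. So is the choice of the nearest basis.

We first construct a run in reduced coordinates, then frames that realize it, and finally the functions $f$ and $c$. Put

$$\rho_k=2^{-k}/100,\qquad T_k=T_0^{\,(1.1)^{\lfloor k/2\rfloor}},$$

where $T_0$ is large. Call a sequence *negligible* if it is bounded by $C\rho_k^{-C}T_k^{-\delta}$, with $C,\delta>0$ independent of $k$ and $T_0$. Negligibility is preserved by tail sums, bounded index shifts, and multiplication by powers of $1/\rho_k$. By increasing $T_0$, any finite number of negligible sequences can be made smaller than a prescribed power of $\rho_k$ for all $k$.

**Lemma 4.1.** *Let $T_0$ be sufficiently large and let $\eta_k\in[\rho_k,2\rho_k]$ be arbitrary. There are positive definite $B_k$, vectors $g_k,s_k,y_k,\ell_k\in\mathbb R^3$, and numbers $a_k\in[1,2]$ and $|\vartheta_k|\le1/100$ with the following properties.*

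1. *$s_k$ is a positive multiple of $-B_k^{-1}g_k$, $(g_k+y_k)^Ts_k=0$, and (2.4) holds.*
2. *The first two components of $s_k$ are $\eta_k(1,\vartheta_k)$ for even $k$ and $\eta_k(0,1)$ for odd $k$. Also $a_{k+1}=a_k+s_{k,1}$. The third components of $\ell_k$ and $g_k$ are $1$ and $a_k$.*
3. *The following are negligible: $\ell_{k+1}-\ell_k$, $\ g_k-a_k\ell_k$, $\ g_k+y_k-g_{k+1}$, $\ \ell_k^Ts_k$, and $\kappa_k:=-g_k^Ts_k$.*

*Moreover $B_k,g_k,\ell_k,a_k,\vartheta_k$ depend only on $\eta_0,\dots,\eta_{k-1}$.*

**Proof:** We maintain the factorization

$$B=\frac{l_1l_1^T}{h_1}+\frac{l_2l_2^T}{h_2}+\beta\,\ell\ell^T,\qquad l_1=(1,0,0)^T,\quad l_2=(-\vartheta,1,0)^T,$$

where $\ell$ has third component $1$. Initially $h_1=h_2=\beta=T_0$, $\vartheta=0$, $\ell=(0,0,1)^T$ and $a=1$.

Let $(i,j)=(1,2)$ on even steps and $(i,j)=(2,1)$ on odd steps. Put

$$\nu=(h_i\beta)^{-1/2},\qquad g=a(\ell-\nu l_i),\qquad\ell'=\ell+\nu l_i.$$

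Then

$$B=\frac{\beta}{2a^2}gg^T+\frac\beta2\ell'\ell'^T+\frac{l_jl_j^T}{h_j}.$$

Define $s$ by $l_i^Ts=\eta$ and $l_j^Ts=\ell'^Ts=0$. Then $\kappa=2a\nu\eta$, and $Bs$ is a negative multiple of $g$. If $y^Ts=\kappa$, the update replaces the first term of $B$ by $yy^T/\kappa$.

*Even steps.* Take

$$y=2a\nu(l_1+\chi l_2)+\eta\ell',$$

with $\chi\ge0$ to be chosen. Then $y^Ts=\kappa$. Completing the square in $\ell'$ gives

$$B_+=\beta^+\ell^+\ell^{+T}+\frac{(l_1+\chi l_2)(l_1+\chi l_2)^T}{\hat h}+\frac{l_2l_2^T}{h_2},$$

where

$$\beta^+=\frac\beta2+\frac{\eta\sqrt{h_1\beta}}{2a},\qquad\ell^+=\ell'+\frac{l_1+\chi l_2}{\beta^+},\qquad\hat h=\frac{\eta\sqrt{h_1\beta}}{2a}+\frac{\eta^2h_1}{2a^2}.$$

Completing the square in $l_2$ restores the factorization, with

$$h_1^+=\hat h+\chi^2h_2,\qquad h_2^+=\frac{\hat hh_2}{h_1^+},\qquad\vartheta^+=\vartheta-\frac{\chi h_2}{h_1^+}.$$

Set $a^+=a+\eta$.

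*Odd steps.* Take $y=2a\nu l_2$, so that again $y^Ts=\kappa$. Now $h_1$, $\vartheta$ and $a$ are unchanged, and

$$\beta^+=\beta/2,\qquad\ell^+=\ell',\qquad h_2^+=\eta\sqrt{h_2\beta}/(2a).$$

*Estimates.* We claim that before each even step, with $T=T_k$,

$$h_1=T,\qquad T^{1/2}\le\beta\le T,\qquad T^{1/2}\le h_2\le T.\tag{4.1}$$

Assume this, and write $\eta=\eta_k$. We have $a\in[1,2]$ because $\sum\eta_k\le0.04$. Thus $\eta^2T/8\le\hat h\le T$, and we can choose $\chi$ so that $h_1^+=T^{1.1}$. This gives

$$\chi\le T^{0.3},\qquad\tfrac14\eta T^{0.75}\le\beta^+\le T,\qquad\tfrac18\eta^2T^{0.4}\le h_2^+\le T,$$

and $|\vartheta^+-\vartheta|\le(h_2/h_1^+)^{1/2}\le T^{-0.05}$. After the following odd step, $\beta$ and $h_2$ are at most $T$, while

$$\beta\ge\tfrac18\eta T^{0.75},\qquad h_2\ge\tfrac1{23}\eta_{k+1}\eta^{3/2}T^{0.575}.$$

For large $T_0$ both lower bounds exceed $T^{0.55}=T_{k+2}^{1/2}$. This proves (4.1) by induction.

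These estimates show that $\nu$ is negligible on both kinds of step. So are $\nu\chi$, $(1+\chi)/\beta^+$ and the changes in $\vartheta$. In particular $|\vartheta_k|\le1/100$ for large $T_0$, and property 3 follows from the formulas above. □

The run requires a small discrepancy $g_k+y_k-g_{k+1}$ between the two reduced gradients. We produce it by tilting the constraint normal. Put $b_0=1$ and $b_{k+1}=\gamma_kb_k$, where $\gamma_k=\exp(s_{k,1}+s_{k,2})$.

**Lemma 4.2.** *Given a smooth constraint-based rule and sufficiently large $T_0$, we can choose the $\eta_k$ and unit vectors $N_k$ with the following properties. The bases $Z_{k+1}=\Psi(Z_k,N_{k+1})$ are defined, $N_{k+1}-N_k$ and $Z_{k+1}-Z_k$ are negligible, and*

$$\big(Z_k-\gamma_kN_kN_{k+1}^TZ_k\big)^T\big(Z_{k+1}g_{k+1}+N_{k+1}\big)=g_k+y_k.\tag{4.2}$$

**Proof:** Suppose $Z_k$ and $N_k$ have been chosen. For small $w\in\mathbb R^3$ let

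$$N(w)=Z_kw+\sqrt{1-\|w\|^2}\,N_k,\qquad Z(w)=\Psi(Z_k,N(w)).$$

Then $Z(0)=Z_k$. Equation (4.2) for $N_{k+1}=N(w)$ reads $G(w)=g_k+y_k-g_{k+1}$, where

$$G(w)=(Z_k-\gamma_kN_kw^T)^T\big(Z(w)g_{k+1}+N(w)\big)-g_{k+1}.$$

We have $G(0)=0$, and the second derivatives of $G$ are uniformly bounded. Define a bounded $3\times3$ matrix by $M_kw=Z_k^T(DZ(0)[w])\ell_k$. It does not depend on $\eta_k$. Differentiation gives

$$G'(0)=a_{k+1}\Big(M_k-\frac{\gamma_k-1}{a_{k+1}}I\Big)+\text{a negligible term}.$$

As a function of $\eta_k\in[\rho_k,2\rho_k]$, the number $(\gamma_k-1)/a_{k+1}$ has derivative at least $1/4$. We can therefore choose $\eta_k$ so that this number is at distance at least $\rho_k/30$ from all three eigenvalues of $M_k$. By Cramer's rule, and for large $T_0$,

$$\|G'(0)^{-1}\|\le C\rho_k^{-3}.$$

The right side $g_k+y_k-g_{k+1}$ is negligible. For large $T_0$, the map

$$w\mapsto w-G'(0)^{-1}\big[G(w)-(g_k+y_k-g_{k+1})\big]$$

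is thus a contraction of the ball of radius $2C\rho_k^{-3}\|g_k+y_k-g_{k+1}\|$ into itself. Its fixed point is negligible and defines $N_{k+1}$. The sum of the changes in $(Z_k,N_k)$ is arbitrarily small for large $T_0$. Hence all pairs stay in a fixed compact part of the domain of $\Psi$, and the constants are uniform. □

**Theorem 4.1.** *Fix a smooth constraint-based rule and $\mu_1\in(0,1)$. There are $C^\infty$ functions $f,c:\mathbb R^4\to\mathbb R$, with $f$ coercive and $\nabla c$ nowhere zero, together with an initial frame and a positive definite $B_0$, for which the following holds. Run Algorithm 1 with this rule in place of (2.5), taking the first local minimizer along each search curve. Then all steps satisfy (2.2) and (2.3), all iterates are feasible, and the first inner loop never terminates. The iterates converge to a point $x_\infty$ with*

$$\|\Pi(x_\infty)\nabla f(x_\infty)\|\ge1.$$

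**Proof:** Take the sequences of Lemmas 4.1 and 4.2. Set $x_0=0$ and $x_{k+1}=x_k+Z_ks_k$. We shall impose

$$c(x_k)=0,\quad\nabla c(x_k)=b_kN_k,\quad f(x_k)=\tfrac12\sum_{j\ge k}\kappa_j,\quad\nabla f(x_k)=Z_kg_k+N_k.\tag{4.3}$$

Write $u_k$ for the map (2.1) at $(x_k,Z_k)$. Under (4.3), the reduced gradient is $g_k$ and $u_k(s_k)=x_{k+1}$. Moreover

$$Du_k(s_k)=Z_k-\gamma_kN_kN_{k+1}^TZ_k.$$

Equation (4.2) therefore says that the algorithm computes exactly the vector $y_k$ of Lemma 4.1.

*Interpolation at the iterates.* The sequences $x_k,Z_k,N_k,\ell_k,a_k,b_k$ converge. Introduce the coordinates

$$\xi=Z_\infty^T(x-x_\infty)\in\mathbb R^3,\qquad z=N_\infty^T(x-x_\infty),$$

and define

$$f^0=(a_\infty+\xi_1)\,\ell_\infty^T\xi+z,\qquad c^0=b_\infty e^{\xi_1+\xi_2}z.$$

At $x_k$, the quantities $z$, $\ell_\infty^T\xi$ and $\xi+\sum_{j\ge k}s_j$ are negligible. It follows that $f^0$ and $c^0$ satisfy (4.3) up to negligible errors.

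The function $\xi_1+\xi_2$ increases by at least $0.8\rho_k$ from $x_k$ to $x_{k+1}$. The balls of radius $\rho_k/10$ about the points $x_k$ are therefore disjoint. In each ball, add to $f^0$ and $c^0$ the required affine correction multiplied by a rescaled cutoff function. Derivatives of each fixed order of these corrections are negligible. Their sums are thus $C^\infty$, and we obtain functions $f^1$ and $c$ satisfying (4.3). For large $T_0$ we retain $\partial c/\partial z>0$ everywhere.

*Interpolation along the curves.* For $-1\le\tau\le2$ let

$$\Gamma_k(\tau)=u_k(\tau s_k),\qquad\phi_k=\Big(f^1+\frac{c^2}{2\mu_1}\Big)\circ\Gamma_k.$$

The functions $z$ and $\ell_\infty^T\xi$ are negligible along $x_k+\tau Z_ks_k$. Hence $\Gamma_k(\tau)-x_k-\tau Z_\infty s_k$ and $\phi_k$ are negligible, together with their derivatives of each order. Put

$$\phi_k^*(\tau)=f^1(x_k)-\kappa_k(\tau-\tau^2/2).$$

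By (4.3) and Lemma 4.1, $\phi_k^*-\phi_k$ has double zeros at $0$ and $1$.

Let $U_k$ be the $\rho_k/20$-neighborhood of the segment $[x_k,x_{k+1}]$. It meets no arc $\Gamma_j([0,1])$ with $|j-k|\ge2$. We construct a function $t_k$ on $U_k$ that equals $\tau$ at $\Gamma_k(\tau)$, equals $0$ on $\Gamma_{k-1}$, and equals $1$ on $\Gamma_{k+1}$.

For even $k$, the projections of the two neighboring curves to the $(\xi_1,\xi_2)$-plane are graphs $\xi_1=\pi_-(\xi_2)$ and $\xi_1=\pi_+(\xi_2)$. For $k=0$, take $\pi_-\equiv\xi_1(x_0)$. Put

$$\hat t_k=\frac{\xi_1-\pi_-(\xi_2)}{\pi_+(\xi_2)-\pi_-(\xi_2)}.$$

For odd $k$, interchange $\xi_1$ and $\xi_2$. The denominator is at least $\eta_k/2$ near $U_k$. The function $\hat t_k\circ\Gamma_k$ fixes $0$ and $1$, and it differs from the identity by a negligible function with negligible derivatives. Thus $t_k=(\hat t_k\circ\Gamma_k)^{-1}\circ\hat t_k$ has the required values. Its derivatives of each order are bounded by a power of $1/\rho_k$.

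Let $\psi_k$ be a cutoff supported in $U_k$ and equal to $1$ near $\Gamma_k([0,1])$, with derivative bounds of the same kind. Define

$$f=f^1+\sum_k\psi_k\cdot(\phi_k^*-\phi_k)\circ t_k.$$

The terms have negligible derivatives of each order, so $f$ is $C^\infty$. The double zeros preserve (4.3). For $\tau$ near $[0,1]$, only the $k$th term can be nonzero at $\Gamma_k(\tau)$. Hence $p_{\mu_1}(\Gamma_k(\tau))=\phi_k^*(\tau)$ there.

*Conclusion.* The step $s_k$ is the first local minimizer along its curve, and it satisfies (2.2) and (2.3). No normal step occurs, because $c(x_k)=0$. The stopping test never holds, because $\|g_k\|\ge a_k\ge1$. The same bound holds at $x_\infty$ by continuity. Finally, changing $f$ outside a large ball makes it coercive without affecting the run. □

## 5. Discussion and concluding remarks

The two reduced gradients in the method of [4] can be extremely close and still be different enough to make it fail. In Section 4 their difference tends to zero faster than any power of the step length. When they are exactly parallel, identity (3.2) holds. An infinite inner loop with vanishing steps must then follow a flat arc, and almost every objective has none. One plane rotation per iteration thus replaces the eigenvalue assumption of [4] for generic problems, under the search conditions (2.2) and (2.3).

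The results have limits. The example is smooth but not analytic or generic, and it starts from a very ill-conditioned matrix. We do not know whether constraint-based rules converge for almost every objective. The positive results use the strong Wolfe condition to bound $t_k$ from above, and they do not cover the weak condition. We have not addressed the superlinear convergence conjectured in [4], and we report no numerical experiments.

## References

1. R.H. Byrd and J. Nocedal, "An analysis of reduced Hessian methods for constrained optimization," Math. Programming, vol. 49, pp. 285–323, 1991.
2. R.H. Byrd and R.B. Schnabel, "Continuity of the null space basis and constrained optimization," Math. Programming, vol. 35, pp. 32–41, 1986.
3. Y. Chitour, F. Jean, and E. Trélat, "Genericity results for singular curves," J. Differential Geom., vol. 73, pp. 45–73, 2006.
4. T.F. Coleman, J. Liu, and W. Yuan, "A quasi-Newton quadratic penalty method for minimization subject to nonlinear equality constraints," Comput. Optim. Appl., vol. 15, pp. 103–123, 2000.
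5. T.F. Coleman and D.C. Sorensen, "A note on the computation of an orthonormal basis for the null space of a matrix," Math. Programming, vol. 29, pp. 234–242, 1984.
6. Y.-H. Dai, "Convergence properties of the BFGS algorithm," SIAM J. Optim., vol. 13, pp. 693–701, 2002.
7. Y.-H. Dai, "A perfect example for the BFGS method," Math. Programming, vol. 138, pp. 501–530, 2013.
8. R. Diao, "Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants," arXiv:2609.09686, 2026.
9. L.C.W. Dixon, "Quasi-Newton algorithms generate identical points," Math. Programming, vol. 2, pp. 383–387, 1972.
10. D. Gabay, "Minimizing a differentiable function over a differential manifold," J. Optim. Theory Appl., vol. 37, pp. 177–219, 1982.
11. J.Ch. Gilbert, "On the realization of the Wolfe conditions in reduced quasi-Newton methods for equality constrained optimization," SIAM J. Optim., vol. 7, pp. 780–813, 1997.
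12. W. Huang, P.-A. Absil, and K.A. Gallivan, "A Riemannian BFGS method without differentiated retraction for nonconvex optimization problems," SIAM J. Optim., vol. 28, pp. 470–495, 2018.
13. W. Huang, K.A. Gallivan, and P.-A. Absil, "A Broyden class of quasi-Newton methods for Riemannian optimization," SIAM J. Optim., vol. 25, pp. 1660–1685, 2015.
14. D.-H. Li and M. Fukushima, "On the global convergence of the BFGS method for nonconvex unconstrained optimization problems," SIAM J. Optim., vol. 11, pp. 1054–1064, 2001.
15. W.F. Mascarenhas, "The divergence of the BFGS and Gauss Newton methods," Math. Programming, vol. 147, pp. 253–276, 2014.
16. M.J.D. Powell, "On the convergence of the variable metric algorithm," J. Inst. Math. Appl., vol. 7, pp. 21–36, 1971.
17. M.J.D. Powell, "Some global convergence properties of a variable metric algorithm for minimization without exact line searches," in Nonlinear Programming, SIAM-AMS Proceedings, vol. 9, pp. 53–72, 1976.
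18. M.J.D. Powell, "On the convergence of the DFP algorithm for unconstrained optimization when there are only two variables," Math. Programming, vol. 87, pp. 281–301, 2000.
19. D. Pu and W. Yu, "On the convergence property of the DFP algorithm," Ann. Oper. Res., vol. 24, pp. 175–184, 1990.
20. W. Ring and B. Wirth, "Optimization methods on Riemannian manifolds and their application to shape space," SIAM J. Optim., vol. 22, pp. 596–627, 2012.
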